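# BEYOND EIGENVALUE COUNTING: A HEAT-TRACE LAW FOR GRAPH COARSENING WITH REWEIGHTED EDGES AND MUTED NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph coarsening contracts connected sets of nodes into supernodes, in the hope that slow signals behave on the small graph as they did on the large one. The usual guarantees assess a partition once it has been found, and do not say how small a good one can be. We bound this size by the heat trace. For every connected undirected weighted graph with Laplacian $L$ and every frequency $\tau$, there is a coarsening with
$$O\big(\varepsilon^{-2}\operatorname{tr}\exp(-c\,\varepsilon^{11}L/\tau)\big)$$
connected supernodes and reweighted edges. It preserves each eigenvalue below $\tau$ within a factor $1+O(\varepsilon)$, and the resolvent $\tau(L+\tau I)^{-1}$ within $O(\varepsilon)$ in operator norm. The number of nodes and the range of the weights do not otherwise enter. The coarsening may *mute* nodes holding at most an $\varepsilon^2$ fraction of the volume: they connect their supernodes but carry no mass or signal. Without muting, the resolvent is still preserved in mean square on all bounded signals. We also show that the exponential cannot be replaced by any function that decays superexponentially. In particular, no bound in terms of the number of slow eigenvalues alone is possible.

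## 1 INTRODUCTION

Graph coarsening replaces a graph by a smaller one whose nodes are connected blocks of the original (Loukas & Vandergheynst, 2018; Loukas, 2019). Anonymous (2026) use it to detect groups. They work in the screened geometry of $L+\tau I$ and bound the distortion of a group whenever the partition preserves a target subspace to a given tolerance. As in most of this literature, the tolerance is a hypothesis, and the number of supernodes needed to meet it is left open.

The corresponding question for edge sparsification has a universal answer (Batson et al., 2012). For coarsening, a natural guess is that preserving $k$ slow modes takes about $k$ supernodes. Regular grids behave this way. We show that the guess fails in general, even for cubic graphs and even if $k$ counts eigenvalues far above those to be preserved.

A valid count gives every eigenvalue an exponentially decaying weight. It is the heat trace $Z(t)=\sum_i e^{-t\lambda_i}$, at a time $t$ proportional to $1/\tau$. The contributions are as follows.

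- **A size bound for every connected undirected graph.** With reweighted edges and a small muted set, $O(\varepsilon^{-2}Z(c\varepsilon^{11}/\tau))$ supernodes and edges preserve the spectrum below $\tau$, the resolvent in operator norm, and every group of conductance at most $\tau$ (Theorem 3). With no muted nodes, the resolvent is preserved on bounded signals.
- **Linear size under polynomial eigenvalue growth.** If the eigenvalues beyond $\lambda_k$ grow at least polynomially, then in the same model $O(k)$ supernodes preserve the spectrum up to $\lambda_k$ at any fixed accuracy (Corollary 4). No geometric assumption is needed.
- **Optimality of the exponential weight.** For each $\tau\le1$, there are arbitrarily large cubic graphs with a bounded number of eigenvalues below $1/20$ that need $\Omega(2^{-1/\tau}N)$ supernodes, even with muting (Theorem 5).

These are existence results. We do not optimize the constants or the exponent 11, and we make no claim about running time.

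## 2 Related Work

**Spectral coarsening.** Restricted spectral approximation converts the error of a given partition into eigenvalue and eigenspace bounds (Loukas & Vandergheynst, 2018; Loukas, 2019). Anonymous (2026) give the screened version that motivates our definition. Bravo-Hermsdorff & Gunderson (2019) contract, delete and reweight edges so that the Laplacian pseudoinverse is preserved in expectation.

**Subspace sparsification.** The closest result is due to Li & Schild (2018). For any $d$-dimensional space of demands, they find a reweighted minor with $O(d\log d/\varepsilon^2)$ edges that preserves the quadratic form of the pseudoinverse on that space. This neither excludes new slow modes nor makes the old ones nearly constant on blocks, and Theorem 5 shows that no size depending only on $d$ can achieve the latter. We use their elimination step as one stage of our construction.

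**Coarse-graining of diffusions.** Random spanning forests give connected partitions with $\sum_i\tau/(\tau+\lambda_i)$ blocks on average (Avena & Gaudillière, 2018). On a three-dimensional torus with $\tau=\lambda_k$, this is at least of order $k^{2/3}N^{1/3}$, whereas our bound is $O(k)$. Fornace & Lindsey (2025) compress a reversible chain onto selected states and bound the error by a Nyström error. Graph discretizations of manifolds rely on geometric assumptions (Burago et al., 2014). To our knowledge, no earlier work bounds the size of a coarsening of an arbitrary graph by its heat trace.

**Borrowed tools.** Our notion of approximation is modeled on quasi-unitary equivalence (Post, 2012). We use the barrier of Batson et al. (2012) in the optimized form of Allen-Zhu et al. (2015). Replacing dimension by a trace in such arguments appears in Cohen et al. (2016). The ground-state (Doob) transform is classical, and our use of the minimax theorem follows the pattern of Pietsch and Maurey factorization. The lower bound combines the covers of Arzhantseva et al. (2012) with the lifts of Marcus et al. (2015).

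## 3 Preliminaries and Paper Roadmap

**Graph and screened geometry.** We consider a connected undirected graph on a set $V$ of $N$ nodes, with edge weights $w_{xy}>0$ and node masses $\mu_x>0$. Scaling both together, we take $\mu(V)=1$. Inner products, norms and integrals refer to $\mu$, unless another mass vector $m$ is indicated. The energy and the Laplacian are
$$E(f)=\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2=\langle f,Lf\rangle,\qquad (Lf)(x)=\frac1{\mu_x}\sum_y w_{xy}(f(x)-f(y)).$$
When the masses are the degrees, with or without self-loops, $L$ is unitarily equivalent to the normalized Laplacian. Its eigenvalues are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$. For $t,\tau>0$, put
$$Z(t)=\operatorname{tr}e^{-tL},\qquad \|f\|_\tau^2=\|f\|^2+E(f)/\tau,\qquad R_\tau=\tau(L+\tau I)^{-1}.$$
The conductance of a group $\mathcal S\subseteq V$ is $\Phi(\mathcal S)=E(\mathbf 1_{\mathcal S})/\mu(\mathcal S)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

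**Graph coarsening.** A *reweighted minor* is a partition of $V$ into connected blocks, with nonnegative weights on pairs of adjacent blocks. Its edges are the pairs of positive weight, and we require them to form a connected graph. They define an energy $E_c(g)$ for block-constant signals $g$. The *size* is the number of blocks plus the number of edges.

A *coarsening* is a reweighted minor together with a *muted set* $X\subsetneq V$. A block $B$ has mass $\mu(B\setminus X)$, which may be zero. A block-constant signal $g$ lifts to
$$\tilde g=g\,\mathbf 1_{V\setminus X},\qquad\text{and we write}\qquad \|g\|_{c,\tau}^2=\|\tilde g\|^2+E_c(g)/\tau .$$
The coarse eigenvalues $\lambda_i^c$ are the min–max values of $E_c(g)/\|\tilde g\|^2$. The lifted coarse resolvent is $R_\tau^cf=\tilde g$, where $g$ minimizes $\|g\|_{c,\tau}^2-2\langle f,\tilde g\rangle$. It is self-adjoint, and $0\preceq R^c_\tau\preceq I$. For $X=\emptyset$, this is the usual procedure of averaging over blocks, filtering on the coarse graph, and lifting.

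**Paper roadmap.** Sec. 4 states the upper and lower bounds. Sec. 5 reweights the graph so that a few nodes control all slow signals. Sec. 6 builds the supernodes from those nodes. All proofs are in the appendices.

## 4 Faithful Coarsening: How Many Supernodes Are Needed

A coarse graph should retain every slow signal and create no new ones. We therefore compare the two graphs in both directions.

**Definition 1.** A coarsening is *$(\varepsilon,\tau)$-faithful* if there is a linear map $f\mapsto g$ from signals to block-constant signals with
$$E_c(g)\le(1+\varepsilon)E(f),\qquad \|\tilde g-f\|\le\varepsilon\|f\|_\tau, \tag{1}$$
and a linear map $g\mapsto f$ in the opposite direction with
$$E(f)\le(1+\varepsilon)E_c(g),\qquad \|\tilde g-f\|\le\varepsilon\|g\|_{c,\tau}. \tag{2}$$

Faithfulness at $\tau$ implies faithfulness at every smaller frequency. Taking $f=\mathbf 1$ in Eq. 1 gives $\mu(X)\le\varepsilon^2$.

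***Proposition 2.*** *Let $\varepsilon\le1/10$. Every $(\varepsilon,\tau)$-faithful coarsening satisfies the following.*

*(a) $\|R_\tau-R_\tau^c\|_{\rm op}\le6\varepsilon$.*

*(b) If $\lambda_i\le\tau$, then $(1+6\varepsilon)^{-1}\lambda_i\le\lambda_i^c\le(1+6\varepsilon)\lambda_i$.*

*(c) If $\Phi(\mathcal S)\le\tau$, some union $U$ of blocks has $\mu((U\setminus X)\triangle\mathcal S)\le8\varepsilon^2\mu(\mathcal S)$.*

*(d) Let $R_\tau^\circ$ be the lifted resolvent of the same minor with no muted nodes. Then $\|(R_\tau-R_\tau^\circ)f\|\le9\varepsilon\|f\|_\infty$ for every $f$.*

Part (c) holds however small the group is. In particular, the muted set cannot hide a rare group of low conductance.

### 4.1 The Heat Trace Suffices

***Theorem 3.*** *For every connected weighted graph with positive masses, every $\tau>0$ and every $\varepsilon\in(0,1/10]$, there is an $(\varepsilon,\tau)$-faithful coarsening of size at most*
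$$C\,\varepsilon^{-2}\,Z\big(c\,\varepsilon^{11}/\tau\big).$$

***Corollary 4.*** *Let $1\le k<N$ and $\varepsilon\in(0,1/10]$.*

*(a) If $a,p>0$ and $\lambda_j\ge a(j/k)^p\lambda_k$ for all $j\ge k$, there is an $(\varepsilon,\lambda_k)$-faithful coarsening of size $O_{\varepsilon,a,p}(k)$.*

*(b) With no assumption on the spectrum, there is an $(\varepsilon,\tau)$-faithful coarsening of size at most $Ck/\varepsilon^2$ for $\tau=c\,\varepsilon^{11}\lambda_k/\log(N/k)$.*

Part (a) is optimal up to its constant, since $k+1$ finite eigenvalues require $k+1$ blocks.

### 4.2 The Exponential Weight Is Necessary

***Theorem 5.*** *For every $\tau\in(0,1]$ there is an integer $k$ with the following property. For each $j\ge1$, there is a connected cubic graph on $N=2^jk$ nodes whose normalized Laplacian has $\lambda_k\ge1/20$, and every $(1/4,\tau)$-faithful coarsening of it has at least $2^{-1/\tau}N/24$ blocks.*

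Suppose that, for some fixed $\varepsilon\le1/4$ and some nonincreasing function $\psi\ge0$, there were always a faithful coarsening with at most $\sum_i\psi(\lambda_i/\tau)$ blocks. Letting $j\to\infty$ gives
$$\psi(x)\ge2^{-20x}/24\qquad\text{for all }x\ge1/20.$$
Thus the exponential weight in Theorem 3 is optimal up to its rate and a constant factor. Taking $j=\lceil2/\tau\rceil$ and $\tau\to0$ shows that the order $\log(N/k)$ in Corollary 4(b) is also necessary.

## 5 Pinning the Slow Signals

We would like a small set $T$ of *terminals* such that no slow signal vanishes on $T$. The original graph need not have one. On a three-dimensional torus, the signal that is zero on $k$ nodes and one elsewhere has energy $O(k/N)$, far below $\lambda_k\asymp(k/N)^{2/3}$. We therefore strengthen the edges around the terminals.

***Proposition 6.*** *For every $\delta\in(0,1]$ there are a nonempty set $T$ with $|T|\le CZ(1)$, weights $w'\ge w$ on the same edges with energy $E'$, and a linear map $J$, such that*
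$$\|g\|^2\le(70/\delta)\,E'(g)\qquad\text{whenever }g|_T=0, \tag{3}$$
$$E'(Jf)\le(1+C\delta)E(f),\qquad\|Jf-f\|^2\le CE(f)\qquad\text{for every }f. \tag{4}$$

The new weights are $w'_{xy}=w_{xy}h(x)h(y)$, where $h=1+\delta(I+L)^{-1}\nu$ and $\nu\ge0$ is supported on $T$. The factor $h$ can be arbitrarily large near a terminal. Eq. 4 shows that slow signals can nevertheless adapt to it at small relative cost. The proof is in App. B.

## 6 From Terminals to Supernodes

**Networks.** A *network* is a reweighted minor in which the terminals lie in distinct blocks. The graph with weights $w'$ is a network with singleton blocks. For a network with energy $E_*$ and data $\varphi$ on $T$, let $H\varphi$ be the block-constant extension of least energy, and put $S(\varphi)=E_*(H\varphi)$. Let $G$ be the inverse of the combinatorial Laplacian with the terminal blocks removed. We extend it by zero and view it as a block-constant $V\times V$ matrix.

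We use the following standard facts. The matrix $H$ is stochastic, $G$ is entrywise nonnegative, and $E_*(g)=S(\varphi)+E_*(g-H\varphi)$ when $g|_T=\varphi$. For a mass vector $m\ge0$, the two conditions
$$(mf)^\top G(mf)\le\theta\|f\|_m^2\ \text{ for all }f,\qquad \|g\|_m^2\le\theta E_*(g)\ \text{ whenever }g|_T=0 \tag{5}$$
are equivalent. By the Schur test, both hold if $Gm\le\theta$ pointwise. The entries of $Gm$ are the mean times to reach $T$.

**Traps.** Muting can make these times uniformly small.

***Lemma 7.*** *For every network, mass vector $m\ge0$ and $\sigma>0$, there is a union $X$ of blocks with $G(m\mathbf 1_{V\setminus X})\le2/\sigma$ such that, for all block-constant $g$ and all $f$,*
$$\|g\mathbf 1_X\|_m^2\le4\|g-f\|_m^2+4\sigma(mf)^\top G(mf)+2E_*(g)/\sigma .$$

**Edge elimination.** The next lemma runs the elimination of Li & Schild (2018) with a barrier potential in place of matrix concentration.

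***Lemma 8.*** *Consider a network with singleton blocks and $n$ terminals, a subspace $\mathcal B\subseteq\mathbb R^V$ of dimension at most $n$, and $\xi\in(0,1/2]$. There is a network of size at most $Cn/\xi^2$, with quantities $H_c,S_c,G_c$, such that for all $\varphi$ and all $b\in\mathcal B$,*
$$|S_c(\varphi)-S(\varphi)|\le\xi S(\varphi),\qquad b^\top G_cb\le2\,b^\top Gb,\qquad |b^\top(H_c-H)\varphi|\le\xi\sqrt{S(\varphi)\,b^\top Gb}.$$

**Misplaced nodes.** Lemma 8 controls $H_c\varphi-H\varphi$ only against a few test vectors, and its norm may still be large. For example, a light block may collect a tiny fraction of a very heavy region. One muted set repairs this for all $\varphi$ at once.

***Lemma 9.*** *Let $H,S,G$ belong to a network with singleton blocks. Let $0\le m\le\mu$ satisfy $Gm\le\theta_1$, and let $H_c$ be a stochastic $V\times T$ matrix with*
$$|\langle H\psi,(H_c-H)\varphi\rangle_m|\le\|H\psi\|_m\sqrt{\theta_1S(\varphi)}\qquad\text{for all }\psi,\varphi. \tag{6}$$
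*For every $\eta\in(0,1]$ there is a set $X$ such that, for all $\varphi$,*
$$\|\mathbf 1_{V\setminus X}H_c\varphi-H\varphi\|_m^2\le C\,\mathcal N(\varphi),\qquad \mathcal N(\varphi):=\eta\|H\varphi\|^2+\theta_1\eta^{-3}S(\varphi).$$

To prove Theorem 3, we pin the slow signals, mute traps, eliminate edges, mute misplaced nodes, and mute the traps created by elimination. App. C gives the details.

**Conclusion.** The heat trace bounds the size of a faithful coarsening of every connected weighted graph, and its exponential weight cannot be improved beyond constants. Two questions remain open: whether parts (a) and (b) of Proposition 2 can be attained at this size with no muted nodes, and what the best dependence on $\varepsilon$ is.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. The appendices prove all stated results.

## AI USE STATEMENT

The results and the text were produced by an AI system.

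## A Proofs for Section 4 (Consequences and Lower Bound)

### A.1 Proof of Proposition 2

(a) Fix $\|b\|=1$ and put
$$a=\langle b,R_\tau b\rangle^{1/2}=\max_{\|f\|_\tau=1}\langle b,f\rangle,\qquad a_c=\langle b,R^c_\tau b\rangle^{1/2}=\max_{\|g\|_{c,\tau}=1}\langle b,\tilde g\rangle .$$
Both lie in $[0,1]$. Eq. 1 maps the maximizing $f$ to a signal $g$ with $\|g\|_{c,\tau}\le1+2\varepsilon$ and $\langle b,\tilde g\rangle\ge a-\varepsilon$. Hence $a_c\ge a-3\varepsilon$. Eq. 2 likewise gives $a\ge a_c-3\varepsilon$. Thus $|a^2-a_c^2|\le6\varepsilon$, which suffices because both operators are self-adjoint.

(b) On the span of the first $i+1$ eigenvectors, $\|f\|_\tau\le\sqrt2\|f\|$, so $\|\tilde g\|\ge(1-\sqrt2\varepsilon)\|f\|$. The min–max principle gives
$$\lambda_i^c\le(1+\varepsilon)(1-\sqrt2\varepsilon)^{-2}\lambda_i\le(1+6\varepsilon)\lambda_i .$$
If $\lambda_i^c\le\tau$, the same argument with Eq. 2 gives the lower bound. Otherwise that bound is trivial.

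(c) Apply Eq. 1 to $f=\mathbf 1_{\mathcal S}$, for which $\|f\|_\tau^2\le2\mu(\mathcal S)$, and let $U=\{g>1/2\}$. On $(U\setminus X)\triangle\mathcal S$ we have $|\tilde g-f|\ge1/2$.

(d) Write $R_\tau^cf=\tilde g$. The maximum principle gives $\|g\|_\infty\le\|f\|_\infty$. Subtracting the optimality equations with and without muting yields
$$R_\tau^\circ f-g=R^\circ_\tau\big(\mathbf 1_X(f-g)\big).$$
Since $\mu(X)\le\varepsilon^2$, this has norm at most $2\varepsilon\|f\|_\infty$, and $\|g-\tilde g\|\le\varepsilon\|f\|_\infty$. Adding (a) proves the claim. □

### A.2 Proof of Corollary 4

We have $Z(t)\le k+\sum_{j\ge k}e^{-t\lambda_j}$. In (a), with $t=c\varepsilon^{11}/\lambda_k$, the sum is at most $k\int_0^\infty\exp(-c\varepsilon^{11}ax^p)\,dx$. In (b), with $t=\log(N/k)/\lambda_k$, it is at most $k$. Apply Theorem 3. □

### A.3 Proof of Theorem 5

Put $r=\lceil1/\tau\rceil$, $s=3\cdot2^r$ and $\ell=8s$. In a cubic graph, a ball of radius $r$ has at most $s$ nodes.

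**The graphs.** Take a connected cubic graph $\Gamma$ of girth greater than $\ell$. Form the graph on pairs $(v,\sigma)$, where $v$ is a node of $\Gamma$ and $\sigma$ is a set of edges of $\Gamma$. For each edge $e=uv$, join $(u,\sigma)$ to $(v,\sigma\triangle\{e\})$. Let $\Gamma_0$ be one connected component, and let $k$ be its number of nodes.

Marcus et al. (2015) prove that every cubic graph has a 2-lift whose adjacency spectrum consists of the old eigenvalues and of new ones that are at most $2\sqrt2$. Apply this $j$ times to $\Gamma_0$. Every new Laplacian eigenvalue is at least $1-2\sqrt2/3>1/20$. The resulting graph is therefore connected and has $\lambda_k\ge1/20$. Each node $x$ inherits a set $\sigma(x)$ from $\Gamma_0$.

**Slow signals.** Let $A$ contain each edge of $\Gamma$ independently with probability $\tau/2$, and put $f_A(x)=(-1)^{|A\cap\sigma(x)|}$. A shortest path of length $d\le\ell$ projects to a nonbacktracking walk in $\Gamma$, which uses $d$ distinct edges. Hence
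$$\mathbb E\,f_A(x)f_A(y)=(1-\tau)^{\operatorname{dist}(x,y)}\qquad\text{if }\operatorname{dist}(x,y)\le\ell. \tag{7}$$
In particular, $\mathbb E\,E(f_A)=\tau$ and $\mathbb E\|f_A\|_\tau^2=2$.

**Counting blocks.** Let $g_A$ be given by Eq. 1, so that $\mathbb E\|\tilde g_A-f_A\|^2\le1/8$. Call $x$ *good* if $\mathbb E(\tilde g_A(x)-f_A(x))^2\le1/4$. At least $N/2$ nodes are good, and no muted node is good.

Two good nodes in one block satisfy $\mathbb E(f_A(x)-f_A(y))^2\le1$, so their correlation is at least $1/2$. By Eq. 7, their distance is at most $r$ or greater than $\ell$.

In a block $B$, choose a maximal set of good nodes at pairwise distances greater than $\ell$, and let $n_B$ be its size. Every good node of $B$ is within distance $r$ of a chosen node, so $B$ has at most $sn_B$ good nodes. The balls of radius $\ell/2$ around the chosen nodes are disjoint. If $n_B\ge2$, each ball contains at least $\ell/2$ nodes of $B$, because $B$ is connected. Thus $n_B\le1+2|B|/\ell$ in all cases.

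Summing over the $n$ blocks gives $N/2\le sn+2sN/\ell=sn+N/4$. Therefore $n\ge N/(4s)\ge2^{-1/\tau}N/24$. □

## B Proofs for Section 5 (Pinning)

### B.1 A Barrier Potential

For symmetric operators, write $A\bullet B=\operatorname{tr}(AB)$. Given $\kappa>0$ and a symmetric operator $A$ in dimension $d$, define
$$\Omega(A)=\min_{u>\lambda_{\max}(A)}\big(u+\kappa\operatorname{tr}(uI-A)^{-1}\big).$$
At the minimizer, put $Y=(uI-A)^{-1}$ and $\rho=\kappa Y^2$. Stationarity gives $\operatorname{tr}\rho=1$. Consequently,
$$\Omega(0)=2\sqrt{\kappa d},\qquad\operatorname{tr}Y\le\sqrt{d/\kappa},\qquad\lambda_{\max}(A)+\kappa\operatorname{tr}Y\le\Omega(A). \tag{8}$$

***Lemma 10.*** *If $-B\preceq D\preceq B$ and $Y\bullet B\le1/2$, then*
$$\Omega(A+D)\le\Omega(A)+\rho\bullet D+2(Y\bullet B)(\rho\bullet B).$$

*Proof.* Let $D'=Y^{1/2}DY^{1/2}$ and $B'=Y^{1/2}BY^{1/2}$. Then $D'=B'^{1/2}KB'^{1/2}$ for a symmetric contraction $K$. So $\|D'\|_{\rm op}\le1/2$ and $D'^2\preceq\|B'\|_{\rm op}B'\preceq(Y\bullet B)B'$. Keep $u$ fixed and use
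$$(uI-A-D)^{-1}=Y^{1/2}(I-D')^{-1}Y^{1/2}\preceq Y^{1/2}(I+D'+2D'^2)Y^{1/2}.$$
Taking traces finishes the proof. □

### B.2 Choosing the Terminals

Let $R=(I+L)^{-1}$, and let $r(x,y)$ be its kernel with respect to $\mu$. It is symmetric and nonnegative, and its rows integrate to one. For nonnegative functions $\nu,\nu'$, define
$$Q_f(\nu,\nu')=\iint r(x,y)\,\nu(x)\nu'(y)\,(f(x)-f(y))^2 .$$
Then $Q_f(1,1)=2\langle f,(I-R)f\rangle\le2E(f)$.

Let $\mathcal R$ be spanned by the eigenvectors with eigenvalues in $(0,1]$. Its dimension $d$ is at most $3Z$, where $Z=Z(1)$. Finally, let $P=\int_1^2e^{-sL}\,ds$. This is an invertible Markov operator with $\operatorname{tr}P^2\le Z$.

***Lemma 11.*** *There is $\nu\ge0$, supported on at most $CZ$ nodes, such that*
$$Q_f(1,\nu)+\tfrac12Q_f(\nu,\nu)\le CE(f)\qquad\text{for }f\in\mathcal R, \tag{9}$$
$$\int\nu\,(Pg)^2\ge\tfrac14\|Pg\|^2-\tfrac18\|g\|^2\qquad\text{for all }g. \tag{10}$$

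*Proof.* We start from $\nu=0$, add one point mass at a time, and track two operators.

Let $A_1$ represent the left side of Eq. 9 on $\mathcal R$, in the inner product given by $E$. Take $\kappa_1=1/(4d)$. By Eq. 8, initially $\Omega_1=1$, and always $\operatorname{tr}Y_1\le6Z$. If $d=0$, omit this operator.

Let $A_2=-\frac18P^{-2}-\nu$ on $L^2(\mu)$, where $\nu$ acts by multiplication. Take $\kappa_2=1/(32Z)$. The choice $u=0$ shows that initially $\Omega_2\le1/4$. We stop once $\lambda_{\max}(A_2)\le-1/4$, which is equivalent to Eq. 10. Until then, as long as $\Omega_2\le1/4$, Eq. 8 gives $\operatorname{tr}Y_2\le16Z$.

Put $e_y=\mathbf 1_{\{y\}}/\mu_y$. Adding $ae_y$ to $\nu$ subtracts $aM_y$ from $A_2$, where $M_y$ is multiplication by $e_y$. Since $Q_f(e_y,e_y)=0$, it adds exactly $aB_y$ to $A_1$, where $B_y\succeq0$ represents $Q_f(1+\nu,e_y)$. With $\Lambda=2+\Omega_1$,
$$\sum_y\mu_yM_y=I,\qquad\sum_y\mu_yB_y\preceq2I+A_1\preceq\Lambda I .$$
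Averaging over $y$ with weights $\mu_y$, we find a node with
$$\frac{\rho_1\bullet B_y}{\Lambda}+\frac{Y_1\bullet B_y}{6Z\Lambda}+\frac{Y_2\bullet M_y}{16Z}\le3\,\rho_2\bullet M_y .$$

Fix $n=\lceil108e^6Z\rceil$ and take $a=1/(n\,\rho_2\bullet M_y)$. Provided $\Lambda\le3e^6$,
$$a\,\rho_1\bullet B_y\le3\Lambda/n,\qquad a\,Y_1\bullet B_y\le1/2,\qquad a\,Y_2\bullet M_y\le1/4 .$$
By Lemma 10, the step lowers $\Omega_2$ by at least $1/(2n)$ and multiplies $\Lambda$ by at most $1+6/n$. Since $\Lambda$ starts at 3, it stays at most $3e^6$ for $n$ steps. After $n$ steps we would have $\Omega_2\le-1/4$, so the process stops by then. The bound on $\Lambda$ gives Eq. 9. □

### B.3 Proof of Proposition 6

Let $T$ be the support of $\nu$. It is nonempty, by Eq. 10 with $g=\mathbf 1$. Put
$$\omega=\delta\nu,\qquad U=R\omega,\qquad h=1+U,\qquad w'_{xy}=w_{xy}h(x)h(y).$$
Then $w'\ge w$ and $Lh=\omega-U$. Expanding edge by edge gives the ground-state identity
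$$E'(g)=E(hg)-\langle hg^2,Lh\rangle. \tag{11}$$

**Proof of Eq.** 3. Let $g|_T=0$. Then $g^2\omega=0$, so Eq. 11 gives $E'(g)\ge\int Ug^2$. Since $R=\int_0^\infty e^{-s}e^{-sL}ds$, we have $R\ge e^{-2}P$ entrywise. Also $P^2\succeq e^{-4L}\succeq I-4L$. Jensen's inequality and Eq. 10 now yield
$$\frac{e^2}{\delta}E'(g)\ge\int\nu\,P(g^2)\ge\int\nu\,(Pg)^2\ge\tfrac18\|g\|^2-E(g).$$
The claim follows because $E\le E'$ and $8(e^2+1)<70$.

**Proof of Eq.** 4. First suppose that $f$ is the sum of a constant and an element of $\mathcal R$. Define
$$v=R(\omega f),\qquad g=Jf=(f+v)/h .$$
By Cauchy–Schwarz, $(v-Uf)^2(x)\le U(x)\int r(x,y)\omega(y)(f(y)-f(x))^2\,d\mu(y)$. Since $g-f=(v-Uf)/h$ and $U\le h^2$,
$$\|g-f\|^2\le Q_f(1,\omega)\le CE(f).$$

Next, $Lv=\omega f-v$ gives $E(hg)=E(f)+\langle f+hg,\omega f-v\rangle$. Substituting into Eq. 11,
$$E'(g)-E(f)=\int\omega\,(f^2+hgf-hg^2)+\int\big(hg^2U-(f+hg)v\big).$$
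In the first integral, $hg(f-g)\le hf(f-g)=f(Uf-v)$. By the symmetry of $r$, that integral is at most $\int\omega f^2+\frac12Q_f(\omega,\omega)$.

Because $U=h-1$ and $v=hg-f$, the second integrand equals $f^2-hg^2$. Adding $h(f-g)^2\ge0$ bounds it by $Uf^2-2fv$. Since $\int(\omega f^2+Uf^2-2fv)=Q_f(1,\omega)$, Eq. 9 gives
$$E'(g)-E(f)\le Q_f(1,\omega)+\tfrac12Q_f(\omega,\omega)\le C\delta E(f).$$

For general $f$, let $f_1$ be its projection onto the eigenvectors with eigenvalues at most one, and set $Jf=Jf_1$. We have $E(f_1)\le E(f)$ and $\|f-f_1\|^2\le E(f)$, which completes the proof. □

## C Proofs for Section 6 and Theorem 3

### C.1 Proof of Lemma 7

We may assume $m\ne0$. For a signal $f$, let $Kf$ minimize $\|v-f\|_m^2+E_*(v)/\sigma$ over block-constant $v$ that vanish on $T$. Let $K'f$ be the minimizer without the vanishing condition.

Both maps are positive semidefinite contractions of $L^2(m)$. By the maximum principle, their symmetric kernels satisfy $0\le K(x,y)\le K'(x,y)$, and $K'\mathbf 1=\mathbf 1$. Adding the mass term to the Laplacian decreases its inverse, so $\langle f,Kf\rangle_m\le\sigma(mf)^\top G(mf)$.

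Put $q=K\mathbf 1\in[0,1]^V$ and $X=\{q>1/2\}$. The optimality equation is $q=\sigma G(m(1-q))$. Hence $1\ge(\sigma/2)\,G(m\mathbf 1_{V\setminus X})$, which is the first claim.

For block-constant $g$,
$$\int qg^2\,dm-\langle g,Kg\rangle_m=\tfrac12\iint K(x,y)(g(x)-g(y))^2\,dm\,dm\le\langle g,(I-K')g\rangle_m\le E_*(g)/\sigma .$$
The last inequality holds because $\langle g,(I-K')g\rangle_m$ is the minimum value in the definition of $K'g$, and $v=g$ is admissible. Finally, use $\mathbf 1_X\le2q$ and $\langle g,Kg\rangle_m\le2\|g-f\|_m^2+2\langle f,Kf\rangle_m$. □

### C.2 Proof of Lemma 8

We modify the network one edge at a time. A star denotes the current network. Consider the quadratic form
$$W_*(\varphi,b)=\min_{g|_T=\varphi}\big(E_*(g)-2b^\top g\big)=S_*(\varphi)-2b^\top H_*\varphi-b^\top G_*b ,$$
where $g$ is block-constant. The minimizer is $g_*=H_*\varphi+G_*b$.

**One step.** For a current edge $e$ of weight $w_e$, let $\nabla_e$ be the difference across it, and put $B_e(\varphi,b)=w_e(\nabla_eg_*)^2$. Let $\ell_e\in[0,1]$ be the maximum of $w_e(\nabla_eg)^2$ subject to $g|_T=0$ and $E_*(g)\le1$.

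Multiplying $w_e$ by $1+s$, with $s\ge-1$ and $1+s\ell_e>0$, adds $zB_e$ to $W_*$, where $z=s/(1+s\ell_e)$. This is immediate if $\ell_e=0$, and otherwise follows from
$$\min_x\big(x^2/\ell_e+s(a+x)^2\big)=za^2 .$$
Contraction corresponds to $z=1/\ell_e$ and deletion to $z=-1/(1-\ell_e)$. Every value between them is attained.

We take $z=\pm1/\max(\ell_e,1-\ell_e)$ with a fair random sign. Then $|z|\le2$, and $e$ is contracted or deleted with probability at least $1/2$. After a contraction, parallel edges are combined.

Contraction requires $\ell_e\ge1/2$, so terminals are never merged. Deletion requires $\ell_e\le1/2$, so $E_*$ remains positive definite on signals vanishing on $T$. Thus every block keeps a path to a terminal.

**The potential.** Give $\mathbb R^T\times\mathcal B$ the inner product associated with $S(\varphi)+b^\top Gb$, and factor out its kernel. Each $B_e$ is well defined on the quotient. Let $A$ represent the total change in $W_*$ since the start. While $\|A\|_{\rm op}\le1$, setting $b=0$ or $\varphi=0$ shows that
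$$\sum_eB_e(\varphi,b)=S_*(\varphi)+b^\top G_*b\le2\big(S(\varphi)+b^\top Gb\big).$$

Apply $\Omega$ to $A\oplus(-A)$, padded with zeros to dimension $d=4n$, with $\kappa=\xi^2/(16d)$. By Eq. 8, it starts at $\xi/2$, it bounds $\|A\|_{\rm op}$, and $\operatorname{tr}Y\le4d/\xi$. Stop when $\Omega>\xi$ or at most $M=\lceil4096d/\xi^2\rceil$ edges remain.

Suppose the process has not stopped and $j$ edges remain. With $\hat B_e=B_e\oplus B_e$, averaging gives an edge with
$$\rho\bullet\hat B_e+\frac{Y\bullet\hat B_e}{\operatorname{tr}Y}\le\frac4j .$$
Perform the step on this edge, and apply Lemma 10 with $B=2\hat B_e$. The linear term has mean zero, so $\Omega$ rises in expectation by at most $512d/(\xi j^2)$.

The expected number of steps at each value of $j$ is at most two. The process therefore stops almost surely, and at that time
$$\mathbb E\,\Omega\le\frac\xi2+\frac{1024d}{\xi}\sum_{j>M}j^{-2}\le\frac{3\xi}4 .$$
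Some outcome thus has $\|A\|_{\rm op}\le\Omega\le\xi$ and at most $M$ edges.

**The three bounds.** The first two follow by setting $b=0$ and $\varphi=0$, respectively. Comparing $(\varphi,b)$ with $(\varphi,-b)$ gives $2|b^\top(H_c-H)\varphi|\le\xi(S(\varphi)+b^\top Gb)$, and rescaling $b$ gives the third. Since $S_c\ge S/2$, all terminals lie in one component. The minor is therefore connected and has at most $M+1$ blocks. □

### C.3 Proof of Lemma 9

We first prove a weighted $L^1$ estimate for vector-valued data, and then dualize it.

For $\varphi$ with values in a Hilbert space, extend all quadratic forms by summing over coordinates. By Cauchy–Schwarz, Eq. 6 still holds. If $\Psi$ is a Lipschitz map, the test function $\Psi\circ H\varphi$ shows that
$$S(\Psi\circ\varphi)\le\operatorname{Lip}(\Psi)^2S(\varphi). \tag{12}$$

**A pointwise inequality.** For Euclidean vectors $a,b$, define
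$$D(a,b)=\frac{|a||b|\,|a-b|^2}{|a|^2+|b|^2}\le\tfrac12|a-b|^2,\qquad D(0,0)=0 .$$
We claim that
$$|a|\,|b-a|\le(1+\eta)|a|^2-|a||b|+\frac{26}\eta D(a,b). \tag{13}$$
The case $a=0$ is trivial, so assume $|a|=1$. Put $x=|b-a|$ and $y=|b|$. Since $x+y-1\le2\min(x,y)$, it suffices to show that $2\min(x,y)\le\eta+26D/\eta$.

If $x\le1/2$, then $D\ge2x^2/5$, and we use $2x\le\eta+x^2/\eta$. If $x>1/2$, then $1+y^2\le13x^2$, so $2y\le26D$. This proves Eq. 13.

Let $\Psi(a)$ be the function $t\mapsto\sqrt2\,|a|\,a\,e^{-t|a|^2}$, in the vector-valued space $L^2(0,\infty)$. Direct integration gives
$$|\Psi(a)|=|a|,\qquad D(a,b)=|a||b|-\langle\Psi(a),\Psi(b)\rangle. \tag{14}$$
Hence $|\Psi(a)-\Psi(b)|^2=(|a|-|b|)^2+2D(a,b)\le2|a-b|^2$.

**The weighted estimate.** Fix vector-valued data $\varphi$, and write
$$F=H\varphi,\qquad g=H_c\varphi,\qquad p^2=\int H(|\varphi|^2)\,dm,\qquad s^2=\theta_1S(\varphi).$$
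The variance $H(|\varphi|^2)-|F|^2$ vanishes on $T$. Off $T$, its combinatorial Laplacian at $x$ is the sum of $w_e|\nabla_eF|^2$ over the network's edges at $x$. These sums total at most $2S(\varphi)$. Since $G$ is symmetric and $Gm\le\theta_1$,
$$0\le p^2-\|F\|_m^2\le2s^2. \tag{15}$$

For a function $k(a,b)$, put
$$[k]_c=\int\sum_{i,j\in T}H(x,i)\,H_c(x,j)\,k(\varphi_i,\varphi_j)\,dm(x),$$
and define $[k]$ in the same way with $H$ in place of $H_c$. Then $[|a|^2]_c=[|a|^2]=[|b|^2]=p^2$. Eq. 15 gives $[|a-b|^2]\le4s^2$, and therefore
$$[|a||b|]\ge p^2-2s^2,\qquad[D]\le2s^2 .$$

Apply Eq. 6 with both arguments equal to $|\varphi|$, and then with both equal to $\Psi\circ\varphi$. In each case $\|H\psi\|_m\le p$ by Jensen's inequality. With Eqs. 12 and 14, we obtain
$$[|a||b|]_c\ge p^2-2s^2-ps,\qquad[D]_c\le2s^2+3ps .$$
Now Eq. 13 and $ps/\eta\le\eta p^2+\eta^{-3}s^2$ give $[|a||b-a|]_c\le C(\eta p^2+\eta^{-3}s^2)$.

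At each node $x$,
$$|F||g-F|\le\sum_iH(x,i)\,|\varphi_i|\,\big(|g-\varphi_i|+|\varphi_i-F|\big).$$
The first part integrates to at most $[|a||b-a|]_c$. By Cauchy–Schwarz and Eq. 15, the second integrates to at most $\sqrt2\,ps$. Using Eq. 15 once more, there is an absolute constant $C_1$ with
$$\int|H\varphi|\,|H_c\varphi-H\varphi|\,dm\le C_1\mathcal N(\varphi). \tag{16}$$

**Duality.** For $\zeta\in[0,1]^V$, consider the following quadratic forms on scalar data:
$$A_\zeta(\varphi)=\int(1-\zeta)(H_c\varphi-H\varphi)^2\,dm,\qquad B_\zeta(\varphi)=\int\zeta\,(H\varphi)^2\,dm .$$
Represent them in the inner product given by the positive definite form $\mathcal N$. Pairing a form with a positive semidefinite operator of trace one amounts to evaluating it on vector-valued data with $\mathcal N=1$. The minimax theorem for bi-affine functions on compact convex sets therefore gives
$$\min_\zeta\big(\lambda_{\max}(A_\zeta)+\lambda_{\max}(B_\zeta)\big)=\max_{\mathcal N(\varphi)=\mathcal N(\varphi')=1}\int\min\big(|H_c\varphi-H\varphi|^2,|H\varphi'|^2\big)\,dm .$$
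The integrand is at most $|H\varphi'|\,|H_c\varphi-H\varphi|$. Applying Eq. 16 to the concatenated data $(\varphi,\varphi')$ bounds the right side by $2C_1$.

Take a minimizing $\zeta$ and let $X=\{\zeta>1/2\}$. For every scalar $\varphi$,
$$\|\mathbf 1_{V\setminus X}H_c\varphi-H\varphi\|_m^2\le2A_\zeta(\varphi)+2B_\zeta(\varphi)\le4C_1\mathcal N(\varphi).\qquad\square$$

### C.4 Proof of Theorem 3

Let $\alpha=\varepsilon/C_0$, where $C_0$ is a large absolute constant chosen at the end. Multiplying all edge weights and $\tau$ by the same number does not change the problem, so assume $\tau=\alpha^{11}$. It suffices to construct a faithful coarsening of size at most $CZ(1)/\alpha^2$. Set
$$\eta=\alpha^2,\qquad\theta_0=70/\alpha,\qquad\theta_1=2\theta_0/\eta,\qquad\theta_2=2\theta_1/\eta .$$
Each of $\theta_0$, $\theta_1$, $\theta_2$ and $\theta_1\eta^{-3}$ is at most $C\alpha^{-9}=C\alpha^2/\tau$.

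**Step 1: pin.** Apply Proposition 6 with $\delta=\alpha$. Let $H,S,G$ belong to the resulting network, which has energy $E'$. It satisfies Eq. 5 with masses $\mu$ and constant $\theta_0$. Below, $F$ stands for $H\varphi$, and $\mathcal N$ is as in Lemma 9.

**Step 2: mute traps.** Apply Lemma 7 with masses $\mu$ and $\sigma=\eta/\theta_0$. It gives a set $X_0$ such that $m=\mu\mathbf 1_{V\setminus X_0}$ satisfies $Gm\le\theta_1$. Taking $f=g=F$ in that lemma,
$$\|F\mathbf 1_{X_0}\|^2\le4\eta\|F\|^2+\theta_1S(\varphi)\le4\mathcal N(\varphi). \tag{17}$$

**Step 3: eliminate edges.** Apply Lemma 8 with $\xi=\alpha$ and $\mathcal B=\{mH\psi:\psi\in\mathbb R^T\}$. The resulting minor has size at most $CZ(1)/\alpha^2$. It is a reweighted minor of the original graph, because $w$ and $w'$ have the same edges. By Eq. 5, it satisfies Eq. 6.

**Step 4: mute misplaced nodes.** Lemma 9 gives a set $X_1$ with
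$$\|\mathbf 1_{V\setminus X_1}H_c\varphi-F\|_m^2\le C\mathcal N(\varphi). \tag{18}$$
Put $m_1=m\mathbf 1_{V\setminus X_1}$.

**Step 5: mute new traps.** Apply Lemma 7 to the minor, with masses $m_1$ and $\sigma=\eta/\theta_1$, and call the resulting set $X_2$. The final muted set is $X=X_0\cup X_1\cup X_2$, and
$$G_c(\mu\mathbf 1_{V\setminus X})\le\theta_2. \tag{19}$$
Since $G_c$ is entrywise nonnegative and $|m_1F|\le mH|\varphi|\in\mathcal B$, Lemma 8 and Eqs. 5 and 15 give
$$(m_1F)^\top G_c(m_1F)\le2\theta_1\big\|H|\varphi|\big\|_m^2\le2\theta_1\big(\|F\|^2+2\theta_1S(\varphi)\big).$$
Lemma 7 with $g=H_c\varphi$ and $f=F$, together with Eq. 18, now yields $\|\mathbf 1_{X_2}H_c\varphi\|_{m_1}^2\le C\mathcal N(\varphi)$. Combining this with Eqs. 17 and 18, we have for every $\varphi$
$$\|\mathbf 1_{V\setminus X}H_c\varphi-H\varphi\|^2\le C\mathcal N(\varphi)\le C\alpha^2\big(\|H\varphi\|^2+S(\varphi)/\tau\big). \tag{20}$$
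Taking $\varphi=\mathbf 1$ shows that $X\ne V$ once $\alpha$ is small.

**From fine to coarse signals.** Given $f$, put $\varphi=(Jf)|_T$ and $g=H_c\varphi$. Then
$$E_c(g)=S_c(\varphi)\le(1+\alpha)E'(Jf)\le(1+C\alpha)E(f).$$
The signal $Jf-H\varphi$ vanishes on $T$ and has energy at most $E'(Jf)$. So Eqs. 3 and 4 give $\|H\varphi-f\|^2\le C\theta_0E(f)$. With Eq. 20, this implies $\|\tilde g-f\|\le C\alpha\|f\|_\tau$.

**From coarse to fine signals.** Given a block-constant $g$, put $\varphi=g|_T$ and $f=H\varphi$. Then
$$E(f)\le E'(f)=S(\varphi)\le E_c(g)/(1-\alpha).$$
By Eqs. 19 and 5, $\|\mathbf 1_{V\setminus X}(g-H_c\varphi)\|^2\le\theta_2E_c(g)$. With Eq. 20,
$$\|\tilde g-f\|^2\le C\alpha^2\big(\|f\|^2+E_c(g)/\tau\big).$$
Substitute $\|f\|^2\le2\|\tilde g\|^2+2\|\tilde g-f\|^2$ and absorb the last term on the left. This gives $\|\tilde g-f\|\le C\alpha\|g\|_{c,\tau}$.

Both maps are linear. For $C_0$ large enough, they satisfy Eqs. 1 and 2. □
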